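# Optimal orders of convergence for black-box methods in control constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under an $L_q$–$L_p$ smoothing property and a growth condition with exponent $\gamma$, semi-smooth Newton methods converge with Schiela's order $\beta=(1+\gamma/q)/(1+\gamma/p)$. We ask whether another algorithm can do better. We consider strongly convex linear-quadratic problems with a sign constraint, and all deterministic methods that access the control-to-state operator only by solving linear systems. For $2<p\le\infty$, $p^{-1}+q^{-1}=1$ and $\gamma>0$ the best worst-case order is exactly $\beta$. This remains true for operators that smooth into $H^\sigma$, with $p$ the Sobolev exponent, if $d\ge2$, $2\sigma\ne d$, $\gamma\le1$, and the systems have a bounded number of blocks. Dimension one is different. For $\sigma\ge2$, $\gamma=1$, Lipschitz data and strict complementarity, a fixed, sufficiently large number of right hand sides per Newton matrix raises the order from $2$ to $2\sigma+1$, which is optimal for systems of bounded size. The lower bounds concern classes of operators, not an individual PDE.

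**AMS MSC 2020:** 49M15, 65J15, 65Y20

**Keywords:** semi-smooth Newton methods, optimal control, order of convergence, lower complexity bounds

## 1 Introduction

Control constraints lead to optimality systems that contain a nonsmooth Nemyckii operator. Semi-smooth Newton methods solve such systems superlinearly in function space [4, 11]. Their speed depends on the smoothing property of the linearized equation, which maps $L_q$ into $L_p$, and on the size of the set where the adjoint state is close to the kink. If the set where it is $\varepsilon$-close has measure $O(\varepsilon^\gamma)$, then Schiela [10, Theorem 3.7] obtains the order

$$\beta(p,\gamma)=\frac{1+\gamma q^{-1}}{1+\gamma p^{-1}}. \tag{1}$$

For its sharpness he refers to an example of Ulbrich [11, Example 3.53]. Later work treats mesh independence [5] and globalization [1, 12].

All these results concern particular algorithms. They leave open whether (1) is a limit of Newton's method or of the problem. A Newton step discards all earlier iterates, uses one right hand side, and linearizes pointwise. One might hope to gain order by smoothing the kink, by following a central path, by secant updates, or by solving several systems at once. This matters most when $p$ is close to $2$ or $\gamma$ is small, since then (1) is close to $1$.

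We answer this question for deterministic methods that treat the control-to-state operator as a black box. In each round a method may solve a linear block system that involves this operator and its adjoint. All other computation is free. For conjugate exponents and $p>2$, the number of rounds needed for accuracy $\varepsilon$ turns out to be

$$\log_\beta\log(1/\varepsilon)+O(1),$$

with $\beta$ from (1). Thus Newton's method, started by a fixed number of gradient steps, is optimal up to an additive constant.

For $d\ge2$, $\gamma\le1$ and systems of bounded size, noncritical Sobolev regularity helps only through the exponent $p$ of the embedding. In particular, quadratic convergence cannot be improved even for highly smoothing operators and a smooth, nondegenerate switching surface. For regular problems in one dimension, by contrast, every additional derivative raises the optimal order by two, provided that enough right hand sides are allowed. Under $H^2$-smoothing it is $5$.

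The question of maximal order is classical for smooth equations, see Woźniakowski [13]. Our lower bounds use the resisting oracle technique of Nemirovsky and Yudin [9]. The closest result known to us is due to Arjevani, Shamir and Shiff [2], whose bound for second order methods in smooth convex optimization contains a term $\log\log(1/\varepsilon)$, up to a constant factor. Jang and Ryu [6] treat higher derivatives in fixed point problems. In these models the nonlinearity is hidden and whole derivatives are revealed. In our problem the nonlinearity is known, and a single Jacobian can determine everything, so a different construction is needed. We are not aware of an earlier lower bound for all methods that depends on $p$, $\gamma$ or $\sigma$.

Section 2 fixes the problems and methods and recalls the upper bound. Section 3 shows that (1) is optimal in Lebesgue and Sobolev scales. Section 4 determines the optimal order in one dimension.

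## 2 Control Problems and Black-Box Methods

Let $\Omega=(-1,1)^d$, and let $Y$ be an infinite dimensional real Hilbert space. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L_2=L_2(\Omega)$, and $v^+=\max(v,0)$. For a bounded linear operator $S:L_2\to Y$ and $b\in L_2$ consider

$$\min\ \tfrac12\|Su\|_Y^2+\tfrac12\|u\|_{L_2}^2-\langle b,u\rangle\qquad\text{s.t. } u\ge0 .$$

A tracking functional with desired state $y_d$ and desired control $u_d$ corresponds to $b=u_d+S^*y_d$. The unique solution satisfies $\|u_*\|_{L_2}\le\|b\|_{L_2}$ and is characterized by

$$u_*=\lambda_*^+,\qquad \lambda_*+K\lambda_*^+=b,\qquad K:=S^*S. \tag{2}$$

**Classes of Problems.** Let $X\hookrightarrow L_p$ be a Banach space, where $2<p\le\infty$ and $p^{-1}+q^{-1}=1$. Fix $M\ge1$. The class $\mathcal P(X,\gamma)$ consists of the pairs $(S,b)$ with $\|b\|_{L_2}\le M$ and

$$\|S^*\|_{Y\to X}\le M, \tag{3}$$

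$$|\{t\in\Omega:0<|\lambda_*(t)|<\varepsilon\}|\le M\varepsilon^\gamma\qquad\forall\varepsilon>0. \tag{4}$$

These are the smoothing property and the growth condition of [10, Section 3.2]. By duality, (3) gives $\|Sv\|_Y\le C\|v\|_{L_q}$.

For integers $\sigma>d/2$ we also use the class $\mathcal R(\sigma)$ of *regular* problems. These are the members of $\mathcal P(H^\sigma,1)$ with $\|b\|_{W^{1,\infty}}\le M$ and $\lambda_*\neq0$ a.e.

**Methods.** Set $Z=L_2\times Y$ and $T(u,y)=(S^*y,Su)$. A method knows $b$ and the class, but not $S$. In each *round* it chooses a number $\nu$, bounded linear operators $D_{il}$ on $Z$, and $r_i\in Z$, such that

$$x_i+\sum_{l=1}^\nu D_{il}Tx_l=r_i,\qquad i=1,\dots,\nu, \tag{5}$$

is uniquely solvable for every $S$ with (3). The *answer* consists of all $x_i$ and $Tx_i$. After $k\ge0$ rounds the method returns some $u_k\in L_2$. All its choices are arbitrary deterministic functions of $b$ and the earlier answers. It has *size* $m$ if always $\nu\le m$. Size $\infty$ means that no common bound is imposed.

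Size one covers state and adjoint solves, and the linear systems of Newton, smoothing and interior point methods. The $D_{il}$ may be nonlocal. Larger sizes allow several right hand sides or matrices in one round, or the computation of a Krylov space.

Constants $c,C>0$ may depend on the class and on $m$, but not on the problem, the method or the round.

**Definition 2.1.** A class has the *optimal order* $\beta>1$ for size $m$ if both of the following hold.

- (U) Some method of size $m$ satisfies $\|u_k-u_*\|_{L_2}\le C\exp(-c\beta^k)$ for all $k$ and all problems in the class.
- (L) For every method of size $m$ there is a problem in the class with $\|u_k-u_*\|_{L_2}\ge\exp(-C\beta^k)$ for all $k$.

In this case the least number of rounds that guarantees accuracy $\varepsilon$ is $\log_\beta\log(1/\varepsilon)+O(1)$.

**The Newton Step.** For a characteristic function $\chi$ and $v\in L_2$ the system

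$$u+\chi S^*y=v,\qquad y-Su=0 \tag{6}$$

has the form (5) with $\nu=1$. Its answer contains $S^*y=W_\chi v$, where

$$W_\chi=S^*(I+S\chi S^*)^{-1}S=(I+K\chi)^{-1}K .$$

This operator is self-adjoint on $L_2$, and $\|W_\chi\|_{L_q\to X}\le C$. The Newton iterate $\lambda_\chi=b-W_\chi(\chi b)$ solves $\lambda_\chi+K\chi\lambda_\chi=b$. Subtracting (2) gives

$$\lambda_\chi-\lambda_*=W_\chi R_\chi(\lambda_*),\qquad R_\chi(v):=v^+-\chi v. \tag{7}$$

The next lemma is essentially [10, Theorem 3.7]. We include a proof because we need constants that are uniform over the class.

**Lemma 2.2** (Upper Bound). *The class $\mathcal P(X,\gamma)$ satisfies (U) with $m=1$ and $\beta=\beta(p,\gamma)$.*

*Proof.* Let $e=\lambda-\lambda_*$, $\chi=1_{\{\lambda>0\}}$ and $R=R_\chi(\lambda_*)$. Then $|R|\le|\lambda_*|$, and $R$ vanishes unless $0<|\lambda_*|\le|e|$. For $p<\infty$ we split $\Omega$ at $|\lambda_*|=\tau$ and obtain

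$$\|R\|_{L_q}^q\le M\tau^{q+\gamma}+\tau^{q-p}\|e\|_{L_p}^p .$$

The choice $\tau=\|e\|_{L_p}^{p/(p+\gamma)}$ yields $\|R\|_{L_q}\le C\|e\|_{L_p}^\beta$. For $p=\infty$ this follows directly from (4). Hence $\|\lambda_\chi-\lambda_*\|_{L_p}\le C\|\lambda-\lambda_*\|_{L_p}^\beta$.

The projected gradient method converges linearly in $L_2$, uniformly over the class. Each of its steps needs one evaluation of $K$, which is (6) with $\chi=0$. For $\lambda=b-Ku$ we have $\|\lambda-\lambda_*\|_{L_p}\le C\|u-u_*\|_{L_2}$. So a fixed number of rounds leads into the region where Newton's method contracts. From then on we take Newton steps and return $\lambda_\chi^+$. □

## 3 Lower Bounds for the Order of Convergence

We construct $S$ while the method runs. All our operators have the form

$$Su=\sum_{j\ge0}\omega_j\langle\phi_j,u\rangle e_j,\qquad \sum_{j\ge0}\omega_j^2\|\phi_j\|_X^2\le1, \tag{8}$$

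with orthonormal $e_j\in Y$. Let $S_k$ be the partial sum over $j<k$. By the Cauchy–Schwarz inequality, $S$ and all $S_k$ satisfy (3). We regard $L_2$ and $Y$ as subspaces of $Z$.

**Lemma 3.1** (Consistent Answers). *Let $x_1,\dots,x_\nu$ solve (5) for $S_k$. Then each $x_i$ lies in the span of $r_i$ and the vectors $D_{il}\phi_j$, $D_{il}e_j$ with $j<k$. If all $x_i$ are orthogonal to $\phi_j$ and $e_j$ for all $j\ge k$, then $S$ gives the same answer as $S_k$.*

*Proof.* The operator $T$ belonging to $S_k$ has its range in the span of $\phi_j,e_j$ with $j<k$. Under the orthogonality assumption it agrees on the $x_i$ with the operator belonging to $S$. The claim follows from unique solvability. □

The length scales will come from the sequence

$$\tau_0=\Gamma^{-1},\qquad\tau_{j+1}=\Gamma^{-(j+2)}\tau_j^\beta, \tag{9}$$

where $\Gamma\ge2$ is a large constant. Since $\log(1/\tau_j)=\beta^j\log\Gamma\,\sum_{i\le j}(i+1)\beta^{-i}$, we have $\tau_j\ge\exp(-C\beta^j)$. Thus losses of size $C^j$ in step $j$ do not affect the order.

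### 3.1 Chains of Hidden Layers

We divide the solution into layers. On layer $j$ it contains an oscillating function $g_j$, and the next layer is driven by a function $h_j$ that detects $|g_j|$. The signs of $g_j$ can be chosen so that a given linear system does not transport $g_j$ to $h_j$. The method can form $|g_j|$ only after it has seen $g_j$, so it advances by one layer per round.

**Definition 3.2.** A *chain* consists of a function $b_0\in L_2$, disjoint measurable sets $\Omega_j\subset\Omega$, numbers $0<A_j\le1$, and nonempty sets $\mathcal A_j\subset X\times X$ of pairs that vanish outside $\Omega_j$, for $j\ge0$. For $(g,h)\in\mathcal A_j$ and $v=(b_0+g-h)^+$ we require

$$\langle h,v\rangle\ge2A_j,\qquad \|h\|_X^2\le2^{-j-3}A_j, \tag{10}$$

$$|\langle g,v\rangle|\le A_{j-1},\qquad\|g\|_X^2\le2^{-j-2}A_{j-1}\qquad\text{if }j\ge1. \tag{11}$$

The set $\mathcal A_j$ is *$L$-flexible* if, for any $L$ functions in $L_2$, there is an $h$ orthogonal to them with the following property. For any $L$ further functions there is a $g$ orthogonal to those, such that $(g,h)\in\mathcal A_j$.

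**Proposition 3.3** (One Layer per Round). *Consider a chain in which $\mathcal A_j$ is $L_j$-flexible with $L_j=5m^2(j+1)$, or $L$-flexible for every $L$ if $m=\infty$. For every method of size $m$ there are $(g_j,h_j)\in\mathcal A_j$ and an operator (8), such that the problem with $b=b_0+g_0$ satisfies*

$$\lambda_*=b_0+\sum_{j\ge0}(g_j-h_j),\qquad\|u_k-u_*\|_{L_2}\ge c\sqrt{A_{k+1}}\quad\forall k\ge0 .$$

*Proof.* First take arbitrary pairs $(g_j,h_j)\in\mathcal A_j$ and orthonormal $e_j$. Set

$$\phi_j=g_{j+1}-h_j,\qquad\lambda=b+\sum_j\phi_j,\qquad\pi_j=-\langle\phi_j,\lambda^+\rangle .$$

The series converges absolutely in $X$, and $\lambda=b_0+g_j-h_j$ on $\Omega_j$. So $\pi_j$ depends only on the pairs with indices $j$ and $j+1$. By (10) and (11), $\pi_j\ge A_j$ and $\|\phi_j\|_X^2\le2^{-j-1}A_j$. Hence $\omega_j=\pi_j^{-1/2}$ is admissible in (8). Moreover,

$$K\lambda^+=\sum_j\pi_j^{-1}\langle\phi_j,\lambda^+\rangle\phi_j=b-\lambda ,$$

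so that $\lambda=\lambda_*$.

Now fix any $(g_0,h_0)\in\mathcal A_0$ and start the method. Suppose that in round $k\ge1$ it has returned $u_{k-1}$ and poses (5). We call the solutions $x_i$ of earlier rounds *old*, and make three choices.

1. Choose a unit vector $e_{k-1}\in Y$ orthogonal to $e_0,\dots,e_{k-2}$ and to the old vectors.
2. Choose $h_k$ orthogonal to $u_{k-1}$, the old vectors, all $r_i$, and all $D_{il}g_j$, $D_{il}h_j$, $D_{il}e_j$ with $j<k$.
3. Choose $g_k$ with $(g_k,h_k)\in\mathcal A_k$, orthogonal to the old vectors and to all $D_{il}^*h_k$.

Each of the last two steps imposes finitely many conditions, and at most $L_k$ if $m<\infty$. The operator $S_k$ is now determined, and we answer with it.

By steps 2 and 3 and Lemma 3.1, the solutions $x_i$ of round $k$ are orthogonal to $h_k$. The choices in later rounds make them orthogonal to $g_j,h_j$ for $j>k$ and to $e_j$ for $j\ge k$. By Lemma 3.1 all answers are those of the final operator $S$. Finally, $h_{k+1}\perp u_k$ and (10) imply

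$$\|u_k-u_*\|_{L_2}\ge\frac{\langle h_{k+1},u_*\rangle}{\|h_{k+1}\|_{L_2}}\ge c\sqrt{A_{k+1}} .\qquad\square$$

### 3.2 Smoothing into Lebesgue Spaces

We use the following consequence of Lyapunov's convexity theorem [8]. Given finitely many integrable functions on a set of finite Lebesgue measure, there is a subset that carries exactly half of each integral.

**Theorem 3.4** (Optimality of Newton's Order). *Let $d\ge1$, $2<p\le\infty$, $\gamma>0$ and $M\ge2^\gamma$. Then $\mathcal P(L_p,\gamma)$ has the optimal order $\beta(p,\gamma)$ for every size $1\le m\le\infty$.*

*Proof.* By Lemma 2.2 it remains to show (L). Use (9) with $\beta=\beta(p,\gamma)$ and $\Gamma=32$. Put $b_0=0$ and

$$\mu_j=2^{-j-1}\tau_j^\gamma,\qquad\theta_j=2^{-j-7}\mu_j^{1-2/p},\qquad A_j=\tfrac1{16}\theta_j\tau_j^2\mu_j .$$

Choose disjoint sets $\Omega_j$ of measure $\mu_j$. Let $\mathcal A_j$ consist of the pairs $(\tau_j\hat g,\theta_j\tau_j\hat h)$ that vanish outside $\Omega_j$ and for which $(\hat g,\hat h)$ takes each of the values

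$$(2,1),\quad(-2,1),\quad(1,-1),\quad(-1,-1)$$

on a set of measure $\mu_j/4$.

This set is $L$-flexible for every $L$. Indeed, we halve $\Omega_j$ with respect to the constant $1$ and the first $L$ functions, which defines $\hat h$. Then we halve both parts with respect to $1$ and the further functions, which defines the signs of $\hat g$.

The function $v=(g-h)^+$ equals $\tau_j(2-\theta_j)$ on the first of the four sets and $\tau_j(1+\theta_j)$ on the third. It vanishes elsewhere. Thus

$$\langle h,v\rangle=\tfrac14\theta_j\tau_j^2\mu_j(1-2\theta_j)\ge2A_j,\qquad\|h\|_{L_p}^2=\theta_j^2\tau_j^2\mu_j^{2/p}=2^{-j-3}A_j,$$

which is (10). For a pair in $\mathcal A_{j+1}$, both $|\langle g,v\rangle|$ and $\|g\|_{L_p}^2$ are at most

$$4\tau_{j+1}^{2(1+\gamma/p)}\le2^{-10j-18}\,\tau_j^{2(1+\gamma/q)}\le2^{-j-3}A_j .$$

Here the first inequality uses (1) and (9), and the second uses $A_j=2^{-j-11}\tau_j^2\mu_j^{2/q}$. This is (11).

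Proposition 3.3 now yields a problem with $\|b\|_{L_2}\le1$ and errors at least $c\sqrt{A_{k+1}}\ge\exp(-C\beta^k)$. Its adjoint state satisfies $|\lambda_*|\ge\tau_j/2$ on $\Omega_j$ and vanishes outside the layers. Therefore

$$|\{0<|\lambda_*|<\varepsilon\}|\le\sum_{\tau_j<2\varepsilon}\mu_j\le(2\varepsilon)^\gamma,$$

and the problem belongs to the class. □

### 3.3 Smoothing into Sobolev Spaces

The operators above have discontinuous kernels, whereas solution operators of PDEs gain derivatives. A compact embedding $X\hookrightarrow L_2$ allows a method of size $\infty$ to approximate $S$ arbitrarily well in one round. So we now bound the size.

**Theorem 3.5** (Sobolev Smoothing). *Let $d\ge2$, $0<\gamma\le1$, and $\sigma\in\mathbb N$ with $2\sigma\neq d$. Set $p=2d/(d-2\sigma)$ if $2\sigma<d$, and $p=\infty$ otherwise. Let $M\ge M_0(d,\gamma)$ and $1\le m<\infty$.*

*(i) The class $\mathcal P(H^\sigma,\gamma)$ has the optimal order $\beta(p,\gamma)$ for size $m$.*

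*(ii) If $2\sigma>d$, then $\mathcal R(\sigma)$ has the optimal order $2$ for size $m$. The problem in (L) can be chosen with $b,\lambda_*\in C^\infty(\overline\Omega)$ and $\partial_1\lambda_*\ge1/2$.*

*Proof.* Again only (L) is needed. Use (9) with $\beta=\beta(p,\gamma)$. The constant $\Gamma$ is chosen last, and the constants that determine it do not depend on it.

*The layers.* Put $w(s)=\operatorname{sgn}(s)|s|^{1/\gamma}$ and $\bar\delta=2^{-1/\gamma-2}$. Define

$$\begin{aligned}
&\ell_j=2^{-j-2}, &&B_j=\ell_j^{1/\gamma}, &&\delta_j=\tau_j &&\text{if }2\sigma>d,\\
&\ell_j=2^{-j-2}\tau_j^{\gamma/d}, &&B_j=\tau_j, &&\delta_j=\bar\delta &&\text{if }2\sigma<d.
\end{aligned}$$

We take $\Gamma\ge1/\bar\delta$, so that $\delta_j\le\bar\delta$. Let $\Omega_j$ be the open cube with centre $(0,3\cdot2^{-j-2},0,\dots,0)$ and side $2\ell_j$. These cubes are disjoint. On $\Omega_j$ we use rescaled coordinates $\xi=(\xi_1,\xi')\in(-1,1)^d$ and set $b_0=B_jw(\xi_1)$. In the first case this equals $w(t_1)$, and we use that formula on all of $\Omega$. In the second case we set $b_0=0$ outside the cubes.

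Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[-\frac12,\frac12]$, and a nonzero $\eta\in C_c^\infty((-1,1)^{d-1})$, both with values in $[0,1]$. We omit the index $j$ where possible. Let $n=3L_j+5$. Compressing $\eta$ by the factor $n$ in the direction $\xi_2$ gives $n$ copies $\eta_i$ with disjoint supports in $(-1,1)^{d-1}$. Let $\mathcal A_j$ consist of the pairs

$$g=\delta B\,\zeta(\xi_1)\sum_ia_i\eta_i(\xi'),\qquad h=\theta\delta B\,\zeta(\xi_1)\sum_is_i\eta_i(\xi'),$$

where $0<\theta\le1/2$ is fixed below and

$$\max_i|a_i|=\max_i|s_i|=1,\qquad\sum_ia_i=\sum_is_i=0,\qquad s_i=1\text{ whenever }a_i\ne0 .$$

*Flexibility.* We use an extreme point argument in the spirit of [3]. The vectors $s\in[-1,1]^n$ that satisfy $L_j+1$ homogeneous linear equations form a symmetric polytope. At an extreme point, at least $n-L_j-1$ entries equal $\pm1$. After a change of sign, at least $L_j+2$ entries equal $1$. These indices support a nonzero $a$ that satisfies any $L_j+1$ further homogeneous equations. After normalizing $a$, we see that $\mathcal A_j$ is $L_j$-flexible.

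*Condition (10).* On $\Omega_j$ we have

$$b_0+g-h=B\big(w(\xi_1)+\zeta(\xi_1)\varrho(\xi')\big),\qquad\varrho=\delta\sum_i(a_i-\theta s_i)\eta_i .$$

Since $|\varrho|\le\frac12w(\frac12)$, this function of $\xi_1$ changes sign exactly once, at $w^{-1}(-\varrho)\in(-\frac12,\frac12)$. Consequently

$$\int_{-1}^1\zeta\,(w+\zeta\varrho)^+\,d\xi_1=\int_0^1\zeta w\,d\xi_1+\varrho\int_0^1\zeta^2d\xi_1+\frac{|\varrho|^{1+\gamma}}{1+\gamma}.$$

We multiply by $\sum_is_i\eta_i$ and integrate over $\xi'$. Using $\sum s_i=0$ and $\sum s_ia_i=\sum a_i=0$, we obtain

$$\langle h,v\rangle=\frac{\theta\delta B^2\ell^d}{n}\Big(J_2\,\delta^{1+\gamma}\sum_is_i|a_i-\theta s_i|^{1+\gamma}-J_1\,\theta\delta\sum_is_i^2\Big),$$

where $J_1,J_2>0$ depend only on $\zeta,\eta,\gamma$.

In the first sum the terms with $a_i\ne0$ are nonnegative, and one of them is at least $1/4$. The other terms are at least $-\theta$. If $n\theta\delta^{-\gamma}$ is below a small constant, it follows that

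$$\langle h,v\rangle\ge2A_j,\qquad A_j:=c_1n^{-1}\theta\,\delta^{2+\gamma}B^2\ell^d,$$

with a constant $0<c_1\le1$. Put $E_j=\delta B\ell^{d/2-\sigma}$. Differentiation shows

$$\|g\|_{H^\sigma}\le Cn^\sigma E_j,\qquad\|h\|_{H^\sigma}\le C\theta n^\sigma E_j .$$

Hence both parts of (10) hold for

$$\theta=c_2\,2^{-j}n^{-2\sigma-1}\delta^\gamma\ell^{2\sigma}$$

with a sufficiently small constant $c_2$. With this choice,

$$A_j=c_1c_22^{-j}n^{-2\sigma-2}(E_j')^2,\qquad E_j':=\delta^{1+\gamma}B\ell^{d/2+\sigma}.$$

*Condition (11).* Since $\sum a_i=0$, we have $g\perp b_0^+$. Thus $|\langle g,v\rangle|\le\|g\|_{L_2}\|g-h\|_{L_2}\le CE_j^2$. As $n$ grows only linearly in $j$, condition (11) holds as soon as $E_{j+1}\le C_1^{-(j+1)}E_j'$ for a certain constant $C_1$.

If $2\sigma>d$, then $E_j$ and $E'_j$ equal $\tau_j$ and $\tau_j^{1+\gamma}$, up to factors between $C^{-(j+1)}$ and $C^{j+1}$. If $2\sigma<d$, then $d/2-\sigma=d/p$ and $d/2+\sigma=d/q$, and the same holds with $\tau_j^{1+\gamma/p}$ and $\tau_j^{1+\gamma/q}$. In both cases (9) gives

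$$E_{j+1}\le C_2^{j+1}\Gamma^{-(j+2)}E_j' .$$

We choose $\Gamma\ge C_1C_2$. Proposition 3.3 then provides a problem with errors at least $\exp(-C\beta^k)$.

*The growth condition.* For fixed $\xi'$ the set where $|w+\zeta\varrho|<\varepsilon$ has length at most $8\varepsilon^\gamma$. For $\varepsilon>\frac12w(\frac12)$ this is trivial. Otherwise the set lies in $w^{-1}((-\varrho-\varepsilon,-\varrho+\varepsilon))$, whose length is at most $2\varepsilon^\gamma$ because $\gamma\le1$. Hence

$$|\{t\in\Omega_j:|\lambda_*|<\varepsilon\}|\le2^{d+2}\ell_j^dB_j^{-\gamma}\varepsilon^\gamma .$$

In both cases $\ell_j^dB_j^{-\gamma}\le2^{-j-2}$, because $d\ge2$. Outside the cubes $\lambda_*=b_0$, which satisfies (4) as well. Since also $|b|\le2$, part (i) follows.

For (ii) let $\gamma=1$. Then $b=t_1+g_0$, and $\|g_0\|_{W^{1,\infty}}\le1$ for large $\Gamma$. The $\tau_j$ decay doubly exponentially, so the series for $\lambda_*$ converges with all derivatives. On the cubes $\partial_1\lambda_*=1+\zeta'\varrho$, which is at least $1/2$ for large $\Gamma$. □

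**Remark 3.6.** For $\gamma=1$ and $H^1$-smoothing in dimension $d\ge3$, the optimal order is $(3d+2)/(3d-2)$. For $H^2$-smoothing and $d=2,3$ it is $2$. The operators $S^*$ in the proof map into $H_0^\sigma$, so homogeneous boundary conditions do not change these values. We do not claim that they are solution operators of differential equations. An algorithm that exploits the coefficients of a given PDE lies outside our model.

## 4 The Optimal Order in One Space Dimension

The proof of Theorem 3.5 places its layers side by side along the switching surface. A regular problem in one dimension has only finitely many switching points, and a method can examine all of them at once. Throughout this section $d=1$, $\sigma\ge2$, and the class is $\mathcal R(\sigma)$.

Newton's method itself is no better than quadratic here. For $b(t)=t$ and $Su=\kappa\langle1,u\rangle e$, with $\kappa$ small and $\|e\|_Y=1$, its iterates have the form $t-a$. The numbers $a$ follow the scalar Newton iteration for $a=\kappa^2(1-a)^2/2$.

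**Enclosures of the Switching Points.** Since $H^\sigma\hookrightarrow C^1(\overline\Omega)$, the Lipschitz constant of $\lambda_*$ has a bound $\Lambda$ over the class. Set $C_0=2+\Lambda$. For $\varepsilon$ a negative power of two, a *cell* is a dyadic interval of length $\varepsilon$.

An *$\varepsilon$-enclosure* is a union $U$ of cells together with a characteristic function $\chi$, such that

$$|\lambda_*|\le C_0\varepsilon\ \text{ on }U,\qquad\chi=1_{\{\lambda_*>0\}}\ \text{ a.e. outside }U .$$

By (4) and strict complementarity, $U$ consists of at most $MC_0$ cells.

Suppose we know $\tilde\lambda$ with $\|\tilde\lambda-\lambda_*\|_{L_\infty(U)}\le\varepsilon'$, where $\varepsilon'\le\varepsilon$ is a power of two. Then we obtain an $\varepsilon'$-enclosure as follows. We keep the cells of length $\varepsilon'$ in $U$ that meet $\{|\tilde\lambda|\le\varepsilon'\}$ in positive measure, and replace $\chi$ on $U$ by $1_{\{\tilde\lambda>0\}}$. The same procedure with $U=\Omega$ turns the result of a fixed number of gradient steps into an enclosure with any prescribed $\varepsilon$.

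**Lemma 4.1** (Refinement). *Let an $\varepsilon$-enclosure with $\varepsilon\le c$ be given. One round of size at most $m_0=1+\sigma\lceil MC_0\rceil$ yields $\lambda_\chi$ and a function $\tilde\lambda$ with*

$$\|\lambda_\chi-\lambda_*\|_{L_\infty}\le C\varepsilon^2,\qquad\|\tilde\lambda-\lambda_*\|_{L_\infty(U)}\le C\varepsilon^{2\sigma+1}.$$

*Proof.* The remainder $R_\chi(\lambda_*)$ vanishes outside $U$ and is bounded by $C_0\varepsilon$. So (7) gives the first estimate.

Let $P$ be the orthogonal projection onto the functions that are polynomials of degree less than $\sigma$ on each cell of $U$ and vanish elsewhere. Put $Q=1_U-P$ and $W=W_\chi$. We solve (6) for $v=\chi b$ and for a basis of the range of $P$. This gives $\lambda_\chi$ and $WP$. As $W$ is self-adjoint, we also know

$$\widetilde W:=1_UWP+(QWP)^*=1_UW1_U-QWQ .$$

This is Kulkarni's modified projection [7], here applied on a shrinking set.

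Taylor's formula and the $L_\infty$-stability of $P$ give $\|Qf\|_{L_\infty}\le C\varepsilon^{\sigma-1/2}\|f\|_{H^\sigma}$. By duality, $\|SQv\|_Y\le C\varepsilon^{\sigma-1/2}\|v\|_{L_1(U)}$. Since $|U|\le C\varepsilon$, the operator norms on $L_\infty(U)$ satisfy

$$\|1_UW1_U\|\le C\varepsilon,\qquad\|QWQ\|\le C\varepsilon^{2\sigma}.$$

For small $\varepsilon$ we thus have $\|\widetilde W\|\le1/2$. The map $R_\chi$ has Lipschitz constant one, so the equation

$$\tilde\lambda=\lambda_\chi-\widetilde WR_\chi(\tilde\lambda)$$

has a unique solution in $L_\infty(U)$. Finding it requires no access to $S$. Comparison with (7) shows

$$\|\tilde\lambda-\lambda_*\|_{L_\infty(U)}\le2\|QWQR_\chi(\lambda_*)\|_{L_\infty(U)}\le C\varepsilon^{2\sigma+1}.\qquad\square$$

Each round therefore replaces $\varepsilon$ by at most $C\varepsilon^{2\sigma+1}$. Returning $\lambda_\chi^+$, we obtain (U) with $\beta=2\sigma+1$ and size $m_0$.

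**Moving the Switching Point.** For the lower bound we take $b(t)=t$ and hide the position of a single switching point.

Fix $F\in C_c^\infty(-1,1)$ with $F\ge1$ on $[-\frac12,\frac12]$ and $F''(0)=1$. A *probe* with radius $\rho$ and centre $z$ is a function

$$\phi=\Phi'',\qquad\Phi(t)=\rho^2\sum_{i=1}^ns_iF\Big(\frac{t-t_i}{\rho}\Big).$$

Here the intervals $(t_i-\rho,t_i+\rho)\subset\Omega$ are disjoint, $|s_i|\le1$, and $z=t_i$ for an index with $s_i=1$. Thus

$$\phi(z)=1,\qquad\|\phi\|_{L_\infty}\le C,\qquad\|\phi\|_{H^\sigma}\le C\sqrt n\,\rho^{1/2-\sigma}.$$

We call $S$ *small* if $\|S^*\|_{Y\to H^\sigma}\le\kappa$, where $\kappa\le1$ is a sufficiently small constant depending only on $\sigma$ and $F$. For such $S$,

$$\|\lambda_*-b\|_{H^\sigma}\le C\kappa^2,\qquad\|K\|_{L_1\to L_\infty}\le C\kappa^2 .$$

Hence $\frac12\le\lambda_*'\le\frac32$, and $\lambda_*$ has exactly one zero $z(S)$. The problem belongs to $\mathcal R(\sigma)$ if $M\ge4$. As $\lambda_*$ is the fixed point of the contraction $\lambda\mapsto b-K\lambda^+$ on $C(\overline\Omega)$, the zero depends continuously on $S^*\in\mathcal L(Y,H^\sigma)$.

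**Lemma 4.2.** *Let $S$ be small, and let $\phi$ be a probe with radius $\rho$ and centre $z$.*

*(i) If $|z(S)-z|\le\rho/2$, then $\langle\phi,u_*\rangle\ge\rho^2/4$.*

*(ii) Let $z(S)=z$, let $e$ be a unit vector orthogonal to the range of $S$, and let $0\le\omega\le\kappa/\|\phi\|_{H^\sigma}$. If $\widetilde S=S+\omega\langle\phi,\cdot\rangle e$ is small, then $|z(\widetilde S)-z|\ge\omega^2\rho^2/24$.*

*Proof.* Two integrations by parts give

$$\langle\phi,u_*\rangle=\Phi(z(S))\,\lambda_*'(z(S))+\int_{z(S)}^1\Phi\lambda_*''\,dt\ge\tfrac12\rho^2-C\kappa^2\rho^2,$$

which proves (i).

For (ii) let $\tilde\lambda,\tilde u$ belong to $\widetilde S$. Put $\Delta=\tilde\lambda-\lambda_*$ and $\alpha=\omega^2\langle\phi,\tilde u\rangle$. By (2),

$$\Delta=-K(\tilde u-u_*)-\alpha\phi,\qquad|\tilde u-u_*|\le|\Delta| .$$

Since $\kappa$ is small, this yields first $\|\Delta\|_{L_1}\le C|\alpha|$ and then $|\Delta(z)|\ge|\alpha|/2$. From $\phi(z)=1$ we get $\omega\le C\kappa$, so that

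$$\omega^2\langle\phi,u_*\rangle\le|\alpha|+C\omega^2\|\Delta\|_{L_1}\le2|\alpha| .$$

By (i), $|\tilde\lambda(z)|=|\Delta(z)|\ge\omega^2\rho^2/16$. The claim follows from $\tilde\lambda'\le3/2$. □

**Construction of the Operator.** Let a method of size $m<\infty$ be given. Use (9) with $\beta=2\sigma+1$, and put

$$n_j=5m^2(j+1)+1,\qquad\rho_j=\frac{\tau_j}{2n_j},\qquad\bar\omega_j=c_3\,2^{-j}n_j^{-1/2}\rho_j^{\sigma-1/2}.$$

We choose $c_3$ so small that $\bar\omega_j\|\phi\|_{H^\sigma}\le2^{-j-1}\kappa$ for all probes with radius $\rho_j$ and $n\le n_j$. Then every operator (8) built from such probes with $0\le\omega_j\le\bar\omega_j$ is small. Next we choose $\Gamma$ so large that

$$\tau_{j+1}\le\min\{\rho_j/4,\ \bar\omega_j^2\rho_j^2/24\}\qquad\forall j\ge0. \tag{12}$$

This is possible because $\bar\omega_j^2\rho_j^2\ge C^{-(j+1)}\tau_j^{2\sigma+1}$ and $\rho_j\ge C^{-(j+1)}\tau_j$, with $C$ independent of $\Gamma$.

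Start with $S_0=0$ and a one-term probe $\phi_0$ with radius $\rho_0$ and centre $z_0=0$. At the beginning of round $k\ge1$ we have $S_{k-1}$ and a probe $\phi_{k-1}$ with radius $\rho_{k-1}$ and centre $z_{k-1}=z(S_{k-1})$. The weight $\omega_{k-1}$ is still free. The method has returned $u_{k-1}$ and poses (5).

1. Choose a unit vector $e_{k-1}$ orthogonal to $e_0,\dots,e_{k-2}$ and to the old vectors. Let $\omega_{k-1}$ run through $[0,\bar\omega_{k-1}]$. By Lemma 4.2(ii), (12) and continuity, $z(S_k)$ covers an interval $I$ of length $\tau_k$ with endpoint $z_{k-1}$.
2. Divide $I$ into $n_k$ equal parts. Choose a probe $\phi_k$ on these parts that is orthogonal to $u_{k-1}$, the old vectors, all $r_i$, and all $D_{il}\phi_j$, $D_{il}e_j$ with $j<k$. There are fewer than $n_k$ conditions, so a nonzero coefficient vector exists. We divide it by an entry of largest modulus. Let $z_k\in I$ be the resulting centre.
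3. Fix $\omega_{k-1}$ such that $z(S_k)=z_k$, and answer with $S_k$.

By Lemma 3.1 the solutions of round $k$ are orthogonal to $\phi_k$. By the later choices they are orthogonal to all $\phi_j,e_j$ with $j\ge k$. So all answers are those of the limit $S$, which is small. Moreover $z(S)=\lim z_j$, and by (12)

$$|z(S)-z_k|\le\sum_{j>k}\tau_j\le2\tau_{k+1}\le\rho_k/2 .$$

Since $\phi_k\perp u_{k-1}$, Lemma 4.2(i) gives

$$\|u_{k-1}-u_*\|_{L_2}\ge\frac{\langle\phi_k,u_*\rangle}{\|\phi_k\|_{L_2}}\ge c\rho_k^2\ge\exp\big(-C(2\sigma+1)^{k-1}\big).$$

This is (L). Together with Lemma 4.1 it proves the following result.

**Theorem 4.3** (Optimal Order in One Dimension). *Let $d=1$, let $\sigma\ge2$ be an integer, and let $M\ge4$. There is $m_0=m_0(\sigma,M)$ such that $\mathcal R(\sigma)$ has the optimal order $2\sigma+1$ for every size $m_0\le m<\infty$. This order is attained by a method that solves one Newton system with at most $m_0$ right hand sides per round.*

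**Remark 4.4.** The lower bound holds for every finite $m$. For $m<m_0$ our results only place the optimal order between $2$ and $2\sigma+1$. We also leave open whether the lower bounds of this paper extend to randomized methods.

## References

[1] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, and C. Sirotenko. LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Programming*, 178:327–360, 2019.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

[4] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2002.

[5] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Programming*, 101:151–184, 2004.

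[6] U. Jang and E.K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

[7] R.P. Kulkarni. A superconvergence result for solutions of compact operator equations. *Bull. Austral. Math. Soc.*, 68:517–528, 2003.

[8] A.A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.*, 4:465–478, 1940.

[9] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] A. Schiela. A continuity result for Nemyckii Operators and some applications in PDE constrained optimal control. ZIB-Report 06-41, Zuse Institute Berlin, 2006.

[11] M. Ulbrich. Nonsmooth Newton-like Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces. Habilitation thesis, Technische Universität München, 2002.

[12] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

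[13] H. Woźniakowski. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.*, 11:934–949, 1974.
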